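\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{cite}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\cT}{\mathcal T}
\newcommand{\cF}{\mathcal F}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cX}{\mathcal X}
\newcommand{\bb}{\mathbf b}

\begin{document}

\title{Overhearing Improves the Storage-Repair Bandwidth Trade-off for Broadcast Repair of Partial Failures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A file is cached at $n$ wireless nodes so that any $k$ of them can recover it. In each round, $r\le n-k$ nodes lose part of their data and are functionally repaired by broadcast. The known trade-off between storage and repair bandwidth assumes that all helpers send equal amounts and that only the faulty nodes update their caches. We show that it can be beaten on the same channel if the least recently failed nodes transmit and every node updates its cache with what it overhears. When $r$ divides $k$, the new trade-off is given explicitly. It is optimal among protocols in which the amounts sent depend only on the order of the latest failures. It is optimal among all protocols, including nonlinear and interactive ones, when $n\ge r\lfloor (k/r+1)^2/4\rfloor$. For smaller $n$, its two extreme points remain optimal and its file size is within a factor $6/5$ of optimal. For complete failures the minimum bandwidth falls by a factor that can approach $2$, at the cost of more storage.
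\end{abstract}

\section{Introduction}
Caches at the wireless edge lose data over time, and restoring this data from neighbouring caches spares the backhaul. Suppose that a file of $M$ bits is stored at $n$ nodes of $\alpha$ bits each, that any $k$ nodes must be able to recover it, and that $\gamma$ bits may be transmitted in each repair round. The basic problem is to find the feasible triples $(M,\alpha,\gamma)$.

Dimakis et al.\ \cite{dimakis} solved this problem for the repair of one node over point-to-point links. Gerami et al.\ \cite{gerami} considered nodes that lose only part of their data and are repaired over a broadcast channel. The trade-off for $r$ completely failed nodes was obtained in \cite{hu} for broadcast repair and in \cite{zorgui} for the equivalent centralized repair. Mital et al.\ \cite{mital} extended it to $r$ faulty nodes that each retain a fraction $\rho$ of their data. For $r$ dividing $k$, their Theorem~1, written as a condition on the file size, is
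\begin{equation}\label{eq:old}
M\le k\rho\alpha+\sum_{u=1}^{k/r}\min\Big\{r(1-\rho)\alpha,\ \frac{n-ur}{n-r}\,\gamma\Big\}.
\end{equation}
The later paper \cite{mital2} allows any $d\le n-r$ helpers. Its best case is $d=n-r$, which is \eqref{eq:old}. Recent constructions such as \cite{gao,access} attain points of these curves with minimal disk access, and leave the curves unchanged.

The bound \eqref{eq:old} concerns protocols in which the $n-r$ helpers send equal amounts and only the faulty nodes store anything new. Neither restriction is imposed by the channel, since a broadcast reaches every node. A node repaired in one round can therefore keep collecting data during the following rounds without any extra transmission. We let such nodes listen, and give their share of the bandwidth to the nodes that have gone longest without a failure.

Assume that $r$ divides $k$ and $n\ge k+r$. We obtain a trade-off that is never worse than \eqref{eq:old} and is strictly better on all but fewer than $\sqrt{2k/r}$ of its $k/r-1$ segments. We prove that it is optimal for every $n$ among protocols whose loads depend only on the order of the latest failures, a class that contains those of \cite{mital}. It is optimal among all broadcast protocols when $n\ge r\lfloor(k/r+1)^2/4\rfloor$. This covers all systems with $k\le 3r$, as well as the system $(n,k,r)=(12,8,2)$ plotted in \cite{mital}. For smaller $n$ we do not determine the whole unrestricted trade-off. We find both of its extreme points and determine the rest within a factor $6/5$. In particular, for $\rho=0$ the minimum repair bandwidth is exactly $\frac{Mr}{k}$, whereas \eqref{eq:old} requires $\frac{Mr}{k}\cdot\frac{2(n-r)}{2n-k-r}$.

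Unequal loads have been studied for single failures without overhearing. Ernvall et al.\ \cite{ernvall} showed by averaging over permutations that a fixed unequal split brings no gain, and we use the same averaging idea in Lemma~\ref{lem:order}. Ahmad and Wang \cite{ahmad} studied the selection of helpers. Elishco and Barg \cite{elishco} described the state of a system by the order of its latest failures, and used time-varying loads to raise the capacity of heterogeneous systems with random failures. Luby \cite{luby} studied general repairers, which may also write to surviving nodes, in an asymptotic model that does not require recovery from any $k$ nodes. Bounds based on a sequence of distinct random failures, like our Lemma~\ref{lem:random}, appear there and resemble the upper bound for online matching in \cite{kvv}. That a fixed field can support unboundedly many repairs was shown for the earlier models in \cite{wu,hu}.

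\textbf{\textit{Notations}}. We write $[i:j]=\{i,\dots,j\}$, $[j]=[1:j]$ and $x^+=\max\{x,0\}$. For $\cT\subseteq[n]$ and a function $\beta$ on $[n]$, we write $\cT^c=[n]\setminus\cT$ and $\beta(\cT)=\sum_{j\in\cT}\beta(j)$.

\section{System Model}
Throughout, $n\ge k+r$ and $\rho\in[0,1)$ is rational. The file consists of $M$ uniform bits. Each node stores $\alpha$ bits, divided into packets of equal size. In round $t=1,2,\dots$, each node of an arbitrary set $\cF_t$ of $r$ \emph{faulty} nodes loses an arbitrary fraction $1-\rho$ of its packets. The other nodes are \emph{complete}. Thus node $j$ retains $\alpha_t(j)=\rho\alpha$ bits if $j\in\cF_t$, and $\alpha_t(j)=\alpha$ bits otherwise. The number of bits lost in a round is
\[
\lambda\triangleq r(1-\rho)\alpha .
\]
The \emph{history} is the list of faulty sets and erased positions so far. It is independent of the file and known to all parties. As is usual for coding coefficients in functional repair, it is not counted in $\alpha$ or $\gamma$.

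\begin{definition}
A protocol with repair bandwidth $\gamma$ broadcasts at most $\gamma$ bits in each round, and all nodes receive them without error. The history and the earlier bits of the round determine whether another bit is sent and by whom. The bit is a function of these data and of the sender's surviving content. At the end of the round, each node computes its new content from the history, its surviving content and the bits of the round. For every history, the contents of any $k$ nodes must determine the file, initially and after each round.
\end{definition}

For a given history, the \emph{load} $\beta_t(j)$ is the number of bits sent by node $j$ in round $t$, averaged over the file. Hence $\beta_t([n])\le\gamma$.

\begin{definition}
The recency order is a list of the nodes, initially $(1,\dots,n)$. At the start of round $t$, the nodes of $\cF_t$ are moved to the first $r$ positions, keeping the relative order within $\cF_t$ and within $\cF_t^c$. A protocol is order-based if the loads in each round are a function of the current recency order alone.
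\end{definition}

The coding functions of an order-based protocol may still depend on the whole history. A triple $(M,\alpha,\gamma)$ is \emph{feasible} if it is a limit of positive multiples of triples realized by protocols. The \emph{capacity} $C(\alpha,\gamma)$ is the supremum of the feasible $M$. We define $C_{\rm ord}(\alpha,\gamma)\le C(\alpha,\gamma)$ in the same way from order-based protocols.

\subsection{Cuts in the information flow graph}
With overhearing, every broadcast feeds the next copy of every node in the information flow graph. We describe a cut by the nodes on the side of the data collector in each round. Fix a history. A \emph{chain} is a sequence $\cT_s\subseteq\dots\subseteq\cT_t\subseteq[n]$ indexed by consecutive rounds. With $\cT_{s-1}=\emptyset$, its \emph{cost} is
\[
\sum_{u=s}^{t}\big[\alpha_u(\cT_u\setminus\cT_{u-1})+\beta_u(\cT_u^c)\big],
\]
and its \emph{value} is its cost plus $(k-|\cT_t|)^+\alpha$. We also allow the chain with no rounds, which has final set $\emptyset$, cost $0$ and value $k\alpha$. The following is the usual network coding argument, adapted to this model.

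\begin{proposition}\label{prop:cut}
(a) In any protocol, every chain of every history has value at least $M$.

(b) Let $M$, $\alpha\ge1$ and $\rho\alpha$ be integers, and let integer loads be prescribed as functions of the history. If every chain of every history has value at least $M$, then there is a linear protocol with these parameters, measured in symbols of any finite field $\mathbb F$ of characteristic two with $|\mathbb F|>2^{n\alpha}$.
\end{proposition}

\begin{proof}
(a) For $u=s,\dots,t$, reveal the surviving contents of the nodes in $\cT_u\setminus\cT_{u-1}$ and then the bits of round $u$, one at a time. By induction, the surviving contents of all nodes in $\cT_u$ are known before these bits are revealed, and their new contents are known afterwards. The sender of each bit is known from what precedes it. The bit has conditional entropy $0$ if the sender is in $\cT_u$, and at most $1$ otherwise. So the bits of round $u$ add entropy at most $\beta_u(\cT_u^c)$. Finally, reveal $(k-|\cT_t|)^+$ further nodes. The file is now determined, and the entropy revealed is at most the value.

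(b) We use Rado's theorem in its defect form \cite{rado,perfect}: for subspaces $V_1,\dots,V_N$ of a vector space, the largest rank of a family of vectors $v_l\in V_l$, $l\in[N]$, is
\[
\min_{\mathcal L\subseteq[N]}\Big\{\dim\sum_{l\in\mathcal L}V_l+N-|\mathcal L|\Big\}.
\]
This rank is attained whenever a certain minor is nonzero. The minor is a nonzero polynomial of degree at most one in each coordinate of each $v_l$ with respect to a basis of $V_l$. A product of fewer than $|\mathbb F|$ such polynomials does not vanish everywhere, so up to $2^{n\alpha}$ conditions of this kind can be met simultaneously.

Identify each symbol with its coding vector in $\mathbb F^M$. Let $f_t(\cT)$ be the least cost of a chain that ends in round $t$ with final set $\cT$. Here $f_t(\emptyset)=0$, and $f_0(\cT)=\infty$ for $\cT\ne\emptyset$. We maintain the following invariant after round $t$: every set $\cX$ of stored symbols, with $\chi(j)$ symbols at node $j$, satisfies
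\begin{equation}\label{eq:inv}
\operatorname{rank}\cX\ge\min\Big\{M,\ \min_{\cT}\big[f_t(\cT)+\chi(\cT^c)\big]\Big\}.
\end{equation}
A Vandermonde matrix gives \eqref{eq:inv} for $t=0$.

In round $t$, let $U_j$ be the span of the surviving symbols of node $j$, and let $U_\cT=\sum_{j\in\cT}U_j$. The invariant for $t-1$ gives
\[
\dim U_\cT\ge\min\Big\{M,\ \min_{\cA}\big[f_{t-1}(\cA)+\alpha_t(\cT\setminus\cA)\big]\Big\}.
\]
Node $j$ broadcasts $\beta_t(j)$ vectors of $U_j$. Let $Z$ be the span of all broadcast vectors. By Rado's theorem in the quotients by the spaces $U_\cS$, these vectors can be chosen so that, for all $\cS\subseteq[n]$,
\[
\dim(U_\cS+Z)\ge\min_{\cT\supseteq\cS}\big[\dim U_\cT+\beta_t(\cT^c)\big].
\]
Every node $j$ then stores $\alpha$ vectors of $U_j+Z$. By Rado's theorem again, these can be chosen so that, for all $\cX$,
\[
\operatorname{rank}\cX\ge\min\Big\{|\cX|,\ \min_{\cS\ne\emptyset}\big[\dim(U_\cS+Z)+\chi(\cS^c)\big]\Big\}.
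\]
For $\cS\subseteq\cT$ and $\cT'=\cT\cup\cA$, extending a chain by $\cT'$ shows that
\[
f_{t-1}(\cA)+\alpha_t(\cT\setminus\cA)+\beta_t(\cT^c)+\chi(\cS^c)\ge f_t(\cT')+\chi\big((\cT')^c\big).
\]
These four inequalities give \eqref{eq:inv} for $t$. If $\cX$ is the content of $k$ nodes, then $\chi(\cT^c)\ge(k-|\cT|)^+\alpha$, so \eqref{eq:inv} gives rank $M$.
\end{proof}

\section{Storage-Bandwidth Trade-off with Overhearing}
Take first $n=4$, $k=2$ and $r=1$, and let two different nodes fail in consecutive rounds. With equal loads, the first of them sends a third of the second broadcast. This part is of no use to a data collector that contacts these two nodes, and so $M\le2\rho\alpha+\frac53\gamma$. If the first node listens instead, the same cut has value $2\rho\alpha+2\gamma$. The remaining helpers now carry more load, which lowers other cuts. The theorem below gives the best balance.

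When $r$ divides $k$, put
\[
p\triangleq k/r,\qquad \nu\triangleq n/r,\qquad g_u\triangleq\nu-u .
\]
The number $\nu$ need not be an integer, and $g_1>\dots>g_p\ge1$. Let $G$ be the continuous function on $[0,p]$ with $G(0)=0$ and slope $g_u$ on $[u-1,u]$. Define
\begin{align}
\Gamma&\triangleq\{(x,y)\in[0,p]^2:\ G(x)+G(y)=G(p)\},\\
\Phi(\lambda,\gamma)&\triangleq\min_{(x,y)\in\Gamma}\ (x\lambda+y\gamma).
\end{align}
Since $G$ is increasing and concave, $\Gamma$ is a convex polygonal curve from $(0,p)$ to $(p,0)$ on which $x+y\le p$. Each of its vertices has an integer coordinate. The function $\Phi$ is concave, homogeneous and nondecreasing. It is also symmetric in the number $\lambda$ of bits lost and the number $\gamma$ of bits sent.

\begin{theorem}\label{thm:main}
Let $r$ divide $k$ and let $n\ge k+r$.

(a) We have
\begin{equation}\label{eq:new}
C(\alpha,\gamma)\ \ge\ C_{\rm ord}(\alpha,\gamma)=k\rho\alpha+\Phi(\lambda,\gamma).
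\end{equation}
The value $C_{\rm ord}$ is achieved by linear protocols in which the faulty nodes do not transmit and the field does not depend on the number of rounds.

(b) If $n\ge r\lfloor(p+1)^2/4\rfloor$, then no protocol does better, and
\[
C(\alpha,\gamma)=k\rho\alpha+\min_{i\in[0:p]}\min\{i\lambda+y_i\gamma,\ y_i\lambda+i\gamma\},
\qquad y_i\triangleq\frac{(p-i)(n-k)}{n-k+ir}.
\]

(c) For every $n\ge k+r$,
\[
C(\alpha,\gamma)\le k\rho\alpha+\frac{\Phi(\lambda,\gamma)}{1-\varepsilon},
\qquad
\varepsilon\triangleq\min\Big\{\frac16,\ \frac{k(k-r)}{(n-r)(2n-k-r)}\Big\}.
\]
In particular, $C\le\frac65\,C_{\rm ord}$.
\end{theorem}

For $\rho>0$, the storage threshold that corresponds to \eqref{eq:new} is
\[
\alpha^*=\max_{(x,y)\in\Gamma}\ \frac{M-y\gamma}{k\rho+xr(1-\rho)}.
\]

\subsection{Proof of Theorem \ref{thm:main}(a)}
The two lemmas of this subsection do not require $r$ to divide $k$. A \emph{profile} is a vector $\bb=(b_{r+1},\dots,b_n)$ with $0\le b_{r+1}\le\dots\le b_n$ and $\sum_a b_a\le\gamma$. For $h\in[0:k]$, define
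\begin{equation}\label{eq:Lambda}
\Lambda_h(\bb)\triangleq h(1-\rho)\alpha+\sum_{u=1}^{\lceil (k-h)/r\rceil}\ \sum_{a=ur+1}^{n-h}b_a .
\end{equation}

\begin{lemma}\label{lem:ach}
For every profile $\bb$, the file size $k\rho\alpha+\min_h\Lambda_h(\bb)$ is feasible with linear order-based protocols in which the faulty nodes do not transmit.
\end{lemma}

\begin{proof}
Give load $b_a$ to the node in position $a>r$ of the recency order, and load $0$ to the faulty nodes. Consider a chain with $N$ rounds and final set $\cT$. Let $\cJ$ be the set of nodes that enter the chain in a round in which they are complete, and let $h=|\cJ|+(k-|\cT|)^+$. The storage terms in the value add up to
\[
\rho\alpha|\cT|+(1-\rho)\alpha|\cJ|+(k-|\cT|)^+\alpha\ \ge\ k\rho\alpha+h(1-\rho)\alpha .
\]
If $h\ge k$, this is at least $k\rho\alpha+\Lambda_k(\bb)$.

Suppose that $h<k$. Since $|\cT|\le|\cJ|+Nr$, we have $N\ge\lceil(k-h)/r\rceil$. In the $u$-th round of the chain, each member of the current set that is not in $\cJ$ has failed in one of the last $u$ rounds. It therefore lies in the first $ur$ positions. So at most $h$ of the positions after $ur$ hold members of the current set. As $\bb$ is nondecreasing, the load outside that set is at least $\sum_{a=ur+1}^{n-h}b_a$. The value is thus at least $k\rho\alpha+\Lambda_h(\bb)$.

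For rational $\alpha$ and $\bb$, scale to integers and apply Proposition~\ref{prop:cut}(b). The general case follows by continuity.
\end{proof}

\begin{lemma}\label{lem:order}
For every order-based protocol there is a profile $\bb$ such that $M\le k\rho\alpha+\Lambda_h(\bb)$ for all $h\in[0:k]$ with $r\mid k-h$. If the faulty nodes do not transmit, this holds for all $h\in[0:k]$.
\end{lemma}

\begin{proof}
The failure of the nodes in a given set of $r$ positions applies a fixed permutation to the positions. The set $[r+1]\setminus\{a\}$, with $a\le r$, gives a cyclic shift of $[a:r+1]$. The set $[r-1]\cup\{a\}$, with $a>r$, gives a cyclic shift of $[r:a]$. These shifts generate the finite group of all permutations, so every order is reached by some history.

Let $\bar b_a$ be the load of the node in position $a$, averaged over all $n!$ orders. Let $\bb$ be the nondecreasing rearrangement of $(\bar b_{r+1},\dots,\bar b_n)$. It is a profile.

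The case $h=k$ is $M\le k\alpha$. Fix $h<k$ and let $m=\lceil(k-h)/r\rceil$, so that $mr\le n-h$. Delete from $[n]$ the $h$ positions of $[r+1:n]$ with the largest $\bar b_a$, and call the remaining positions $a_1<\dots<a_{n-h}$. Choose a uniformly random order and a history that leads to it. Let $v_l$ be the node in position $a_l$, and let $\cJ$ consist of the other $h$ nodes. In the $u$-th of the next $m$ rounds, let $v_{(u-1)r+1},\dots,v_{ur}$ fail, and let the set of the chain be
\[
\cJ\cup\{v_l:\ l\le\min\{ur,k-h\}\}.
\]
The storage terms add up to $k\rho\alpha+h(1-\rho)\alpha$.

The order in the $u$-th round is a fixed rearrangement of the initial one, so it is uniform. For $l>ur$, the node $v_l$ is still in position $a_l$, because only nodes ahead of it have failed. A faulty node lies outside the set of the chain only if $r\nmid k-h$, and in that case it is assumed to be silent. The expected load outside the set is therefore $\sum_{l>ur}\bar b_{a_l}$. This is a sum of $n-h-ur$ of the numbers $b_{r+1},\dots,b_{n-h}$, so it is at most $\sum_{a=ur+1}^{n-h}b_a$. Proposition~\ref{prop:cut}(a) finishes the proof.
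\end{proof}

\emph{Achievability.} Because $g_u$ is positive and decreasing, $\Phi$ is the minimum of $\sum_{u=1}^p(\lambda x_u+\gamma x'_u)$ over $x_u,x'_u\in[0,1]$ subject to $\sum_u g_u(x_u+x'_u)\ge G(p)$. Linear programming duality gives
\begin{equation}\label{eq:dual}
\Phi(\lambda,\gamma)=\max_{\tau\ge0}\Big[\sum_{u=1}^p\min\{\lambda,g_u\tau\}-\sum_{u=1}^p(g_u\tau-\gamma)^+\Big].
\end{equation}
Take a maximizing $\tau$. Going backwards from the last position, let the complete nodes send $\tau/r$ bits each for as long as the budget lasts. That is,
\[
b_a=\min\big\{\tau/r,\ (\gamma-(n-a)\tau/r)^+\big\}.
\]
Then $\sum_{a>ur}b_a=g_u\tau-(g_u\tau-\gamma)^+$. For $h<k$, put $\xi=h/r$ and $i=\lfloor\xi\rfloor$, so that $\lceil(k-h)/r\rceil=p-i$. Since $b_a\le\tau/r$,
\[
\Lambda_h(\bb)\ge\Big[\xi\lambda+\tau\sum_{u=1}^{p-i}(g_u-\xi)\Big]-\sum_{u=1}^p(g_u\tau-\gamma)^+ .
\]
The bracket is affine in $\xi$. Its values at $\xi=i$ and $\xi=i+1$ are
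\[
i\lambda+\tau\sum_{u=i+1}^pg_u\qquad\text{and}\qquad (i+1)\lambda+\tau\sum_{u=i+2}^pg_u+\tau(g_p-1).
\]
Both are at least $\sum_u\min\{\lambda,g_u\tau\}$, so $\Lambda_h(\bb)\ge\Phi$. Also $\Lambda_k(\bb)=p\lambda\ge\Phi$. Lemma~\ref{lem:ach} gives $C_{\rm ord}\ge k\rho\alpha+\Phi$.

\emph{Converse.} Fix $(x,y)\in\Gamma$, and let $I\in\{\lfloor x\rfloor,\lceil x\rceil\}$ be random with mean $x$. By Lemma~\ref{lem:order} with $h=Ir$, it suffices to prove for every profile that
\[
\mathbb E\sum_{u=1}^{p-I}\ \sum_{a=ur+1}^{n-Ir}b_a\le y\sum_a b_a .
\]
A profile is a nonnegative combination of indicator vectors of sets $\{a:a>r\ell\}$ with $\ell\in[1,\nu]$. It therefore suffices to prove, for real $\ell\in[1,\nu]$, that
\begin{equation}\label{eq:step}
S(\ell)\triangleq\mathbb E\sum_{u=1}^{p-I}\big(\nu-I-\max\{u,\ell\}\big)^+\le y(\nu-\ell).
\end{equation}
Let $R(t)=\int_0^t(\ell-\lceil v\rceil)^+dv$. If $\ell\le\nu-\lceil x\rceil$, the positive parts in \eqref{eq:step} can be dropped. Both $G$ and $R$ are affine between consecutive integers, and $y\le p-x$. Hence
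\[
S(\ell)=G(p)-G(x)-R(p-x)\le G(y)-R(y)=\int_0^y\big(\nu-\max\{\lceil v\rceil,\ell\}\big)dv\le y(\nu-\ell).
\]
If $\ell\ge\nu-\lfloor x\rfloor$, then $S(\ell)=0$. On the interval between these two ranges we have $\ell\ge\nu-\lfloor x\rfloor-1\ge p-\lfloor x\rfloor\ge u$. So $S$ is affine there, and \eqref{eq:step} follows from its validity at the two ends. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:main}(b)}
Let $m\in[p]$, $i=p-m$ and $\theta\in[0,1]$. For $x=i+\theta$ and $y\in[m-1,m]$, we have
\[
G(p)-G(x)=mg_p+\tbinom m2-\theta(g_p+m-1),\qquad G(y)=yg_m+\tbinom m2 .
\]
Such a point thus lies on $\Gamma$ if and only if
\begin{equation}\label{eq:square}
y=(1-\theta)\,m\,\frac{g_p}{g_m}+\theta\,(m-1)\,\frac{g_p-1}{g_m}.
\end{equation}
The next lemma holds for every $n\ge k+r$. It uses a single periodic history, and averages the cuts over time so that no allocation of the loads can escape the bound.

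\begin{lemma}\label{lem:cyc}
If $(x,y)\in\Gamma$ and $\lfloor x\rfloor+\lfloor y\rfloor\ge p-1$, then $C(\alpha,\gamma)\le k\rho\alpha+x\lambda+y\gamma$.
\end{lemma}

\begin{proof}
For $x=p$ the claim is $M\le k\alpha$. Otherwise, let $i=\lfloor x\rfloor$, $\theta=x-i$ and $m=p-i$. The hypothesis and $x+y\le p$ give $y\in[m-1,m]$, so \eqref{eq:square} holds.

Let $m$ disjoint sets of $r$ nodes fail in cyclic order forever, with fixed erased positions. The other $rg_m$ nodes never fail. For each $s\ge1$, define a random chain that starts in round $s$ and has sets
\[
\cT_t=\cJ\cup\cF_s\cup\dots\cup\cF_t .
\]
With probability $1-\theta$ it has $m$ rounds and $|\cJ|=ir$. With probability $\theta$ it has $m-1$ rounds and $|\cJ|=(i+1)r$. In both cases $\cJ$ is a uniformly random set of that size among the nodes that never fail, which is possible because $g_m=g_p+i\ge i+1$. The expected sum of the storage terms is $k\rho\alpha+x\lambda$. This includes the case $m=1$, where the chain with no rounds has value $k\alpha=k\rho\alpha+p\lambda$.

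Add the expected values of the chains with $s\in[N]$, and consider the coefficient of $\beta_t(j)$. If $j$ belongs to the cycle, it lies outside $\cT_t$ only if it did not fail in rounds $s,\dots,t$. This leaves at most $m-1\le y$ values of $s$. If $j$ never fails, it avoids $\cJ$ with probability $g_p/g_m$ in the first case and $(g_p-1)/g_m$ in the second. Round $t$ belongs to at most $m$ chains of the first kind and $m-1$ of the second, so by \eqref{eq:square} the coefficient is again at most $y$. Proposition~\ref{prop:cut}(a) now gives
\[
NM\le N(k\rho\alpha+x\lambda)+(N+m)\,y\gamma .
\]
Divide by $N$ and let $N\to\infty$.
\end{proof}

Assume that $\nu\ge\lfloor(p+1)^2/4\rfloor$. For $i\in[0:p-1]$ and $m=p-i$, this gives $m(i+1)\le\nu$, that is, $mi\le g_m$. Hence
\[
y_i=\frac{mg_p}{g_m}=m-\frac{mi}{g_m}\in[m-1,m].
\]
By \eqref{eq:square}, the point $(i,y_i)$ lies on $\Gamma$, and it satisfies the hypothesis of Lemma~\ref{lem:cyc}. The same is true of $(p,y_p)=(p,0)$ and, by symmetry, of all the points $(y_i,i)$. These points include every vertex of $\Gamma$, and the minimum that defines $\Phi$ is attained at a vertex. So $C\le k\rho\alpha+\Phi$, and part (a) gives equality. \hfill$\square$

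\subsection{Proof of Theorem \ref{thm:main}(c)}
\begin{lemma}\label{lem:random}
For $i\in[0:p]$, let $Y_i\triangleq\sum_{u=1}^{p-i}(1-i/g_u)$. Then $C(\alpha,\gamma)\le k\rho\alpha+i\lambda+Y_i\gamma$.
\end{lemma}

\begin{proof}
Choose disjoint sets $\cJ,\cF_1,\dots,\cF_{p-i}$ uniformly at random, with $|\cJ|=ir$ and with fixed erased positions. Use the chain $\cT_u=\cJ\cup\cF_1\cup\dots\cup\cF_u$. The loads of round $u$ are determined by $\cF_1,\dots,\cF_u$. Given these sets, each remaining node lies in $\cJ$ with probability $i/g_u$. So $\mathbb E\,\beta_u(\cT_u^c)\le(1-i/g_u)\gamma$, and Proposition~\ref{prop:cut}(a) applies.
\end{proof}

Let $W(\lambda)=\min_i(i\lambda+Y_i)$. By homogeneity and continuity, it remains to show that $\Phi(\lambda,1)\ge(1-\varepsilon)W(\lambda)$ for $\lambda\ge0$.

\emph{Reduction to the corners of $W$.} For $m\in[p]$, put
\[
i=p-m,\qquad z=g_m,\qquad H=\sum_{l=0}^{m-1}\frac1{z+l},\qquad \eta=\frac{g_p-1}{z},\qquad q=i\eta .
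\]
Then $Y_i=m-iH$ and $D_m\triangleq Y_i-Y_{i+1}=H+\eta$. The numbers $D_m$ are positive and increase with $m$. They are therefore the corners of $W$, and $W(D_m)=iD_m+Y_i=m+q$. Moreover, $W(0)=0$ and $W$ is constant after $D_p$. Since $\Phi(\cdot,1)$ is concave and nondecreasing, it suffices to prove that
\begin{equation}\label{eq:loss}
\Delta\triangleq1-\frac{\Phi(D_m,1)}{m+q}\le\varepsilon .
\end{equation}

For $w\in[0,m-1]$, let $\psi(w)=\sum_{l=0}^{m-1}(w-l)^+$. Note that $g_{i+1}=\eta z+m$ and $z=g_p+i$. This gives
\[
\sum_{u=1}^p\min\{g_{i+1},g_u\}=z(m+q)+\tbinom m2,\qquad
\sum_{u=1}^p(g_u-z-w)^+=\tbinom m2-mw+\psi(w).
\]
Taking $\tau=1$ in \eqref{eq:dual}, we get $\Phi(\eta z+m,\,z+w)\ge(z+w)(m+q)-qw-\psi(w)$. By homogeneity and monotonicity,
\begin{equation}\label{eq:w}
\Delta\le\frac{qw+\psi(w)}{(z+w)(m+q)}\qquad\text{whenever}\quad z+w\ge\frac{\eta z+m}{\eta+H}.
\end{equation}
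Let $\mu=m/H\in[z,z+m-1]$ be the harmonic mean of $z,\dots,z+m-1$. The threshold in \eqref{eq:w} lies in $[z,\mu]$.

\emph{The second term of $\varepsilon$.} Take $z+w$ equal to the threshold. Using $\psi(w)\le mw$ and then the concavity of $l\mapsto l/(z+l)$, we obtain
\[
\Delta\le\frac{w}{z+w}=\frac{1}{\eta z+m}\sum_{l=0}^{m-1}\frac{l}{z+l}
\le\frac{m-1}{g_p+m-1}\cdot\frac{m}{2\nu-m-1}.
\]
Both factors increase with $m$. At $m=p$, their product is $\frac{k(k-r)}{(n-r)(2n-k-r)}$.

\emph{The term $1/6$.} If $m=1$, the last display gives $\Delta\le0$. Let $m\ge2$ and $z'=z+m-1$, and take $z+w=\mu$. Lin's inequality \cite{lin} states that the logarithmic mean $L=(z'-z)/\ln(z'/z)$ of two distinct positive numbers satisfies
\[
L\le\Big(\frac{z^{1/3}+(z')^{1/3}}{2}\Big)^3 .
\]
The trapezoid rule overestimates the integral of $1/v$. Applying it on unit intervals and on $[z,z']$ gives
\[
H\ge\ln\frac{z'}{z}+\frac12\Big(\frac1z+\frac1{z'}\Big)\ge\frac{m-1}{L}+\frac1L ,
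\]
so $\mu\le L$. Write $\zeta=z/\mu=(1-\delta)^3$ with $\delta\in[0,1]$. Lin's inequality yields $z'\ge\mu(1+\delta)^3$, and therefore
\begin{equation}\label{eq:lin}
m-1=z'-z\ge\mu\,(6\delta+2\delta^3).
\end{equation}

By \eqref{eq:w}, we need $6qw+6\psi(w)\le\mu(m+q)$. We have $\psi(w)\le\frac12(w+\frac12)^2$ and $w=\mu(1-\zeta)$. Put $a=1/\mu$ and $b=q/\mu$. Dividing by $\mu^2$ and using \eqref{eq:lin}, it suffices to show that
\[
P(a,b)\triangleq3\Big(1-\zeta+\frac a2\Big)^2+b\,(5-6\zeta)-a\ \le\ 6\delta+2\delta^3 .
\]
Since $q=i(z-1-i)/z\le(z-1)/4$, the point $(a,b)$ lies in the triangle $a,b\ge0$, $a+4b\le\zeta$. The function $P$ is convex, and its values at the three vertices are
\[
P_1=3(1-\zeta)^2,\qquad P_2=3-\tfrac{19}4\zeta+\tfrac32\zeta^2,\qquad P_3=3-4\zeta+\tfrac34\zeta^2 .
\]
We always have $P_2\le P_3$. If $\zeta\le8/9$, then $P_1\le P_3$, and otherwise $P_1\le(1-\zeta)/3\le\delta$. So only $P_3$ remains. For $\delta\ge1/2$, we have $P_3\le3\le6\delta$. For $\delta\le1/2$, expanding $\zeta=(1-\delta)^3$ gives
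\begin{align*}
6\delta+2\delta^3-P_3&\ge\tfrac14-\tfrac32\delta+\tfrac34\delta^2+13\delta^3-\tfrac{45}4\delta^4\\
&\ge\tfrac14-\tfrac32\delta+8\delta^3=\tfrac14(1-4\delta)^2(1+2\delta)\ge0 .
\end{align*}
Hence $\Delta\le1/6$, and \eqref{eq:loss} is proved. \hfill$\square$

\subsection{Consequences}
In both corollaries, $r$ divides $k$ and $n\ge k+r$ is arbitrary. Write the right-hand side of \eqref{eq:old} as $k\rho\alpha+\Phi_0(\lambda,\gamma)$. The curve of \cite{mital} has its corners at $\lambda/\gamma=g_u/g_1$, $u\in[p]$. It runs from the minimum-storage (MSR) point, $u=p$, to the minimum-bandwidth (MBR) point, $u=1$.

\begin{corollary}\label{cor:gain}
We have $\Phi\ge\Phi_0$. Let $p\ge2$ and $\gamma>0$, and let $c$ be the least nonnegative integer with $g_{c+1}+\dots+g_p\le g_1$. Then $\Phi>\Phi_0$ if and only if $\lambda/\gamma>g_c/g_1$. The number $p-c$ of segments of \eqref{eq:old} that are not improved is less than $\sqrt{2p}$.
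\end{corollary}

\begin{proof}
The number $\Phi_0$ is the minimum over $[0,p]$ of the convex function $\varphi(x)=x\lambda+\gamma(G(p)-G(x))/g_1$. On $\Gamma$,
\[
\varphi(x)=x\lambda+\gamma G(y)/g_1\le x\lambda+y\gamma .
\]
For $\gamma>0$, equality holds exactly when $y\le1$, that is, when $x\ge x^*\triangleq G^{-1}(G(p)-g_1)$. For $p\ge2$ we have $x^*>0$ and $\lceil x^*\rceil=c$. So $\Phi=\Phi_0$ exactly when $\varphi$ has a minimizer in $[x^*,p]$. This happens exactly when its left slope at $x^*$, which is $\lambda-\gamma g_c/g_1$, is at most $0$.

Finally, $s=p-c\ge1$ satisfies $sg_p+\binom s2\le g_p+p-1$. As $g_p\ge1$, this gives $\binom{s+1}2\le p$.
\end{proof}

\begin{corollary}\label{cor:ends}
Let $\sigma=(n-k)/(n-r)$. Over all protocols, $C\le k\alpha$, with equality if and only if $\lambda\le\sigma\gamma$. Also $C\le k\rho\alpha+k\gamma/r$, with equality if and only if $\gamma\le\sigma\lambda$. The two extreme corner points are thus
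\begin{align*}
(\alpha_{MSR},\gamma_{MSR})&=\Big(\frac Mk,\ \frac{Mr(1-\rho)(n-r)}{k(n-k)}\Big),\\
(\alpha_{MBR},\gamma_{MBR})&=\frac{M}{k\,(n-k+\rho(k-r))}\,\big(n-r,\ r(1-\rho)(n-k)\big).
\end{align*}
\end{corollary}

\begin{proof}
The points $(p,0)$ and $(p-1,\sigma)$ lie on $\Gamma$, and Lemma~\ref{lem:cyc} applies to both. So $C\le k\alpha$, and equality forces $\lambda\le\sigma\gamma$. The two points span the last segment of the convex curve $\Gamma$. Hence $\lambda\le\sigma\gamma$ gives $\Phi=p\lambda$, and equality holds by Theorem~\ref{thm:main}(a). The second claim follows in the same way from $(0,p)$ and $(\sigma,p-1)$.
\end{proof}

For $\rho=0$, the least feasible bandwidth is $\gamma_{MBR}=Mr/k$. For $\rho>0$, we follow \cite{mital} in giving the name MBR to the last corner. Beyond it, the boundary continues along the line $M=k\rho\alpha+k\gamma/r$.

\begin{remark}
If every complete node has load $\gamma/(n-r)$, the chains in the proof of Lemma~\ref{lem:random} give exactly \eqref{eq:old}. So the converse of \cite{mital} remains valid for equal loads even with overhearing and interaction. Unequal loads are necessary for the gain.
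\end{remark}

When $r$ does not divide $k$, the order-based trade-off with silent faulty nodes is the value of a linear program with $n-r$ load variables.

\begin{theorem}\label{thm:general}
For any $k$ and $r$ with $n\ge k+r$, the capacity of order-based protocols in which the faulty nodes do not transmit is
\[
k\rho\alpha+\max_{\bb}\ \min_{h\in[0:k]}\Lambda_h(\bb),
\]
where $\bb$ ranges over the profiles and $\Lambda_h$ is given by \eqref{eq:Lambda}.
\end{theorem}

\begin{proof}
Combine Lemmas~\ref{lem:ach} and~\ref{lem:order}.
\end{proof}

\section{Special Cases}
\begin{example}\normalfont
Let $n=4$, $k=2$, $r=1$ and $\rho=1/2$. By Theorem~\ref{thm:main}(b),
\[
C=\alpha+\min\big\{\alpha,\ \tfrac12\alpha+\tfrac23\gamma,\ \tfrac13\alpha+\gamma,\ 2\gamma\big\}.
\]
With $\alpha=18$ and $\gamma=6$ packets, \eqref{eq:old} allows a file of $28$ packets, while the capacity is $30$. To attain it, the two least recently failed nodes broadcast three packets each, and all four nodes update their caches.
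\end{example}

\begin{example}\normalfont
Let $n=12$, $k=8$ and $r=2$, as in Fig.~3 of \cite{mital}. Here $p=4$ and $r\lfloor25/4\rfloor=12$, so Theorem~\ref{thm:main}(b) applies:
\begin{align*}
C-8\rho\alpha&=\min\big\{4\gamma,\ \tfrac25\lambda+3\gamma,\ \lambda+2\gamma,\ 2\lambda+\gamma,\ 3\lambda+\tfrac25\gamma,\ 4\lambda\big\},\\
\Phi_0&=\min\big\{\tfrac{14}5\gamma,\ \lambda+\tfrac95\gamma,\ 2\lambda+\gamma,\ 3\lambda+\tfrac25\gamma,\ 4\lambda\big\}.
\end{align*}
For $\rho=1/2$ and $M=544$, the MBR point of \eqref{eq:old} is $(\alpha,\gamma)=(80,80)$. With the same storage, the optimal bandwidth is $72$. It is attained when the eight least recently failed nodes send nine packets each. For $\rho=0$, the minimum bandwidth falls by $30\%$, from $5M/14$ to $M/4$, while the storage at that point rises from $5M/28$ to $5M/16$.
\end{example}

\section{Results and discussion}
Let $r$ divide $k$. Overhearing does not move the MSR point, and its gain appears when more storage is available. For $0<\gamma\le\sigma\lambda$, Corollary~\ref{cor:ends} gives
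\[
\frac{\Phi_0}{C-k\rho\alpha}=1-\frac{k-r}{2(n-r)} .
\]
The shortfall of \eqref{eq:old} is therefore of first order in the rate $k/n$ when $k\ge2r$. It tends to one half when $n=k+r$ and $k/r$ grows. By Theorem~\ref{thm:main}(c), the corresponding shortfall of \eqref{eq:new} is at most $1/6$ at every point, and is $O(k^2/n^2)$.

The gain has a cost that $\alpha$ and $\gamma$ do not measure. Complete nodes must listen to the repair traffic and rewrite their caches. The field size in Proposition~\ref{prop:cut} is also large, and we have not tried to reduce it.

\section{Conclusion}
Letting all nodes use the repair broadcasts, and shifting the load to the least recently failed nodes, improves the trade-off for broadcast repair of partial failures. For $r$ dividing $k$ and $n\ge k+r$, we determined the resulting trade-off among order-based protocols, and among all protocols when $n\ge r\lfloor(k/r+1)^2/4\rfloor$. For smaller $n$, we do not know whether protocols that use more of the history can do better between the two extreme points. Any such gain is at most a factor $6/5$ in file size. The unrestricted trade-off for $r\nmid k$ is also left open.

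\begin{thebibliography}{99}
\bibitem{dimakis} A.~G. Dimakis, P.~B. Godfrey, Y.~Wu, M.~J. Wainwright, and K.~Ramchandran, ``Network coding for distributed storage systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~9, pp.~4539--4551, 2010.
\bibitem{gerami} M.~Gerami, M.~Xiao, and M.~Skoglund, ``Partial repair for wireless caching networks with broadcast channels,'' \emph{IEEE Wireless Commun. Lett.}, vol.~4, no.~2, 2015.
\bibitem{hu} P.~Hu, C.~W. Sung, and T.~H. Chan, ``Capacity of wireless distributed storage systems with broadcast repair,'' arXiv:1707.01996, 2017.
\bibitem{zorgui} M.~Zorgui and Z.~Wang, ``Centralized multi-node repair regenerating codes,'' arXiv:1706.05431, 2017.
\bibitem{mital} N.~Mital, K.~Kralevska, D.~G\"und\"uz, and C.~Ling, ``Storage-repair bandwidth trade-off for wireless caching with partial failure and broadcast repair,'' arXiv:1807.00220, 2018.
\bibitem{mital2} N.~Mital, K.~Kralevska, C.~Ling, and D.~G\"und\"uz, ``Functional broadcast repair of multiple partial failures in wireless distributed storage systems,'' arXiv:2111.07884, 2021.
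\bibitem{gao} M.~Gao and K.~Shum, ``Regenerating codes with minimal disk I/O cost achieving optimal tradeoff between storage and repair bandwidth,'' arXiv:2601.09300, 2026.
\bibitem{access} ``Access-optimal centralized functional repair at the MSMR point,'' arXiv:2612.38408, 2026.
\bibitem{ernvall} T.~Ernvall, S.~El~Rouayheb, C.~Hollanti, and H.~V. Poor, ``Capacity and security of heterogeneous distributed storage systems,'' arXiv:1211.0415, 2012.
\bibitem{ahmad} I.~Ahmad and C.-C. Wang, ``When and by how much can helper node selection improve regenerating codes?'' arXiv:1401.4509, 2014.
\bibitem{elishco} O.~Elishco and A.~Barg, ``Capacity of dynamical storage systems,'' arXiv:1908.09900, 2019.
\bibitem{luby} M.~Luby, ``Capacity bounds for distributed storage,'' arXiv:1610.03541, 2016.
\bibitem{kvv} R.~M. Karp, U.~V. Vazirani, and V.~V. Vazirani, ``An optimal algorithm for on-line bipartite matching,'' in \emph{Proc. ACM STOC}, 1990, pp.~352--358.
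\bibitem{wu} Y.~Wu, ``Existence and construction of capacity-achieving network codes for distributed storage,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~28, no.~2, pp.~277--288, 2010.
\bibitem{rado} R.~Rado, ``A theorem on independence relations,'' \emph{Quart. J. Math.}, vol.~13, pp.~83--89, 1942.
\bibitem{perfect} H.~Perfect, ``Independence spaces and combinatorial problems,'' \emph{Proc. London Math. Soc.}, ser.~3, vol.~19, pp.~17--30, 1969.
\bibitem{lin} T.-P. Lin, ``The power mean and the logarithmic mean,'' \emph{Amer. Math. Monthly}, vol.~81, pp.~879--883, 1974.
\end{thebibliography}

\end{document}
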